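# Rounding the Node-Separator Relaxation of the Rooted Connected Subgraph Polytope Reduces to Laminar Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-separator inequalities give the standard relaxation, in node variables, of the rooted connected subgraph polytope. We show that in every undirected graph $G$ its quality is controlled by a pure covering parameter. Let $\gamma(G)$ be the worst integrality gap of a set cover problem whose rows are the expensive parts of the boundaries of a laminar family of connected sets. For every point $y$ of the relaxation, the polytope contains a point $z$ with $y\le z\le O(\gamma(G))\,y$. Thus positive node weights can be collected without loss, while negative ones grow by a factor $O(\gamma(G))$.

We show that $\gamma$ is bounded by a constant on disk graphs with arbitrary radii, and more generally on pseudo-disk graphs. For these graphs, with non-negative prizes and no terminals besides the root, we obtain two randomized polynomial-time algorithms. One is an $O(1)$-approximation for the node-weighted quota problem. The other is an $O(1/\varepsilon)$-approximation for the budget-constrained problem that exceeds the budget by a factor of at most $1+\varepsilon$. The best previous guarantees known to us are logarithmic.

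## 1. Introduction

The *Rooted Maximum Node-Weight Connected Subgraph Problem* (RMWCS) asks for a heaviest connected node set containing a given root, where weights may have either sign. In the budgeted variant (B-RMWCS), nodes also have costs, whose sum is limited. This variant models the design of wildlife corridors [9].

Álvarez-Miranda, Ljubić and Mutzel [1] formulated both problems with node variables and *node-separator inequalities*. They studied facets of the underlying polytope and tested the model on grids and on Euclidean proximity graphs. It did particularly well on the denser instances. Their work leaves a basic question open: how far can this relaxation be from the polytope, and which property of the graph keeps the distance small?

For general undirected graphs the distance is logarithmic. Klein and Ravi [12] gave an $O(\log n)$-approximation for the node-weighted Steiner tree problem. Könemann, Sadeghian and Sanità [13], correcting Moss and Rabani [16], obtained the same factor for the prize-collecting problem in the *Lagrangian multiplier preserving* (LMP) sense, in which nothing is lost on the prizes. This stronger guarantee is the one needed for budget and quota constraints. Bateni, Hajiaghayi and Liaghat [4] give an $O(\varepsilon^{-2}\log n)$-approximation for the B-RMWCS with budget violation $1+\varepsilon$. Kortsarz and Nutov [14] show $\Omega(\log\log n)$-hardness for the budgeted problem in general graphs.

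Constant LMP factors are known for edge costs [3, 10] and for planar graphs [6], where they lead to a constant factor for the quota problem [7]. The planar analysis relies on sparsity. In unit disk graphs, node costs can be moved to edges because trees of bounded degree suffice [19]. Neither argument applies to disks of arbitrary radii. For weighted *covering* problems such dense geometric instances are well understood [8, 18], but these results do not address connectivity.

**Our Contribution.** We show that, for every undirected graph, rounding the node-separator relaxation reduces to rounding set cover problems built from laminar families of separators. The reduction loses a constant factor on the costs and nothing on the prizes (Theorem 1). It is algorithmic when the negative weights lie in a polynomial range, which suffices for the applications. As consequences we obtain constant factors for pseudo-disk graphs, both for the polytope and for the budget and quota problems described in the abstract (Theorem 2 and Corollary 2). Disk graphs include the planar and the unit disk graphs, and hence both benchmark families of [1].

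Reductions to covering have been used for online node-weighted Steiner problems [5, 17]. Koutsoutis et al. [15] sample shortcut nodes from the LP and then argue as for edge costs. Our distinction between expensive nodes and cheap paths follows these works, whose guarantees are at least logarithmic and are not LMP. Letting prizes pay for the cost of balls goes back to Goemans and Williamson [10].

The new difficulty is that LP values can have many orders of magnitude, and one node can serve all of them. Which balls are paid for depends on the chosen cover, while the covering constraints depend on those balls. We resolve this circularity by a lexicographic improvement procedure in which only the last cover is charged to the LP.

**Outline of the Paper.** Section 2 defines the model and the covering parameter. Section 3 proves the rounding theorem. Section 4 bounds the parameter and derives the approximation algorithms.

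## 2. The Node-Separator Model and Its Covering Problems

**Definitions and Notation.** Let $G=(V\cup\{r\},E)$ be a connected undirected graph with root $r$, and let $n=|V|$. A node set is *connected* if it induces a connected subgraph, and *rooted* if it is connected and contains $r$. We write $N(X)$ for the set of nodes outside $X$ with a neighbor in $X$. Two node sets *touch* if they intersect or are joined by an edge.

For a vector $a$, let $a(X)=\sum_{v\in X}a_v$, and let $a^+,a^-\ge0$ be its positive and negative parts. The root has weight, prize and cost zero.

### 2.1 The Formulation

The *rooted connected subgraph polytope* $\mathcal P\subseteq\mathbb R^V$ is the convex hull of the incidence vectors of rooted sets. The relaxation $\mathcal P_{LP}$ of the model $(CUT_r)$ of [1] consists of all $y\in[0,1]^V$ with

$$y(N(X))\ge y_k\qquad\text{whenever } k\in X \text{ and } r\notin X\cup N(X). \tag{1}$$

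These are equivalent to the node-separator inequalities, since every separator between $r$ and $k$ contains such a set $N(X)$.

### 2.2 Laminar Covering Problems

A family of connected subsets of $V$ is a *hierarchy* if any two members that touch are nested. It is a *packing* if no two members touch.

A *laminar covering instance* consists of costs $c\in\mathbb R_+^V$, a hierarchy, and finitely many *rows* of the form

$$\{v\in N(X): c_v>\tau\}. \tag{2}$$

Here $X$ belongs to the hierarchy, and $\tau$ is an integer power of 4 with $c_u\le\tau$ for all $u\in X$. Different rows may use different thresholds $\tau$.

A vector $x\in\mathbb R_+^V$ is a *fractional cover* if $x(U)\ge1$ for every row $U$. A *$\gamma$-rounding* for $G$ takes any such instance and fractional cover. It returns a set $F$ in the support of $x$ that meets every row and satisfies $c(F)\le\gamma\,c^Tx$.

Let $\gamma(G)$ be the least $\gamma\ge1$ for which a $\gamma$-rounding exists. A hierarchy has fewer than $2n$ members, and only the largest threshold of each member matters. The greedy set cover algorithm therefore gives $\gamma(G)\le1+\ln(2n)$.

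### 2.3 Splitting Trees

We use a standard fact.

**Lemma 1.** *Let a rooted tree have non-negative vertex costs with sum $C$, and let $h>0$. In linear time, its vertices can be covered by at most $1+C/h$ subtrees, each of cost at most $2h$ when its top vertex is not counted.*

*Proof.* Working upwards, each vertex $u$ keeps a current subtree with top $u$ whose other vertices cost at most $h$. Consider the subtrees kept by its children in turn. If one costs more than $h$ including its top, output it. Otherwise attach it to the current subtree of $u$. Whenever the latter costs more than $h$ without $u$, output it and restart from $\{u\}$. At the end, output the subtree kept by the root. Every other output can be charged a cost of more than $h$, and no vertex is charged twice. □

## 3. Polyhedral Results

**Theorem 1.** *Let $G$ be an undirected graph with a $\gamma$-rounding, $\gamma\ge1$, and let $\alpha=14000\gamma$. For every $y\in\mathcal P_{LP}$ and $w\in\mathbb R^V$ there is a rooted set $T$ with*

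$$w(T)\ \ge\ (w^+)^Ty-\alpha\,(w^-)^Ty. \tag{3}$$

*With the rounding as an oracle, $T$ can be found in time polynomial in the input size and in the ratio $\rho$ between the largest and the smallest non-zero entry of $w^-$.*

**Corollary 1.** *For every $y\in\mathcal P_{LP}$ there is $z\in\mathcal P$ with $y\le z\le\alpha y$, where $\alpha=14000\gamma(G)$.*

*Proof.* Otherwise some $w$ has a smaller maximum over $\mathcal P$ than its minimum over the box $[y,\alpha y]$. That minimum is the right-hand side of (3). □

Since $y_v=1$ forces $z_v=1$, required terminals are preserved.

The linear dependence on $\gamma$ cannot be improved in general. Take a set cover instance with integrality gap $\Omega(\log n)$, and join the root to all set nodes of its incidence graph. Let $y$ be one on the elements and an optimal fractional cover on the sets. Every $z\in\mathcal P$ with $z\ge y$ is a convex combination of covers, so a factor $\Omega(\log n)=\Omega(\gamma(G))$ is necessary.

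The rest of this section proves Theorem 1. We maintain a *plan*, which sets aside prizes to make certain balls free to cross. Given a plan, we solve covering problems and try to move the remaining prizes to the root. The attempt either succeeds or produces a better plan.

### 3.1 Plans

Write $c=w^-$. Let $T_0$ be the component containing $r$ in the subgraph of zero-cost nodes. Call $t\notin T_0$ a *site* if $w_t>0$ and $y_t>0$, and let $S$ be the set of sites. Sites have cost zero. Let $p$ equal $w$ on $S$ and zero elsewhere.

As $T_0$ can be added to any solution, it suffices to find a rooted set with $p(T)-c(T)\ge p^Ty-\alpha c^Ty$. We may assume $S\ne\emptyset$.

Let $c_{\min}$ be the smallest positive cost. Applying (1) to the zero-cost component of a site $t$ gives $c^Ty\ge c_{\min}y_t>0$. Let $\tau_0$ be the largest integer power of 4 not exceeding $c_{\min}/n$, and put $\tau_j=4^j\tau_0$. Let $H\ge1$ be minimal with $\tau_H\ge c(V)$. Then

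$$\tau_0\,y(S)\le c^Ty,\qquad 4^H\le16n^2\rho. \tag{4}$$

**Discounted costs.** Suppose sets of *centers* $C_0,\dots,C_{H-1}\subseteq S$ are given. Starting from $c^0=c$, we define costs $c^j$ inductively. Let $d_j(u,v)$ be the minimum $c^j$-cost of a $(u,v)$ path, including both ends. For a site $t$, put

$$K_j(t)=\{v:d_j(t,v)\le\tau_j\},\qquad D_j(t)=K_j(t)\cup\{v\in N(K_j(t)):c_v\le\tau_j\}.$$

Obtain $c^{j+1}$ from $c^j$ by setting the cost to zero on $D_j(t)$ for all $t\in C_j$.

By induction, a node with $c_v>\tau_j$ has $c^j_v=c_v$ and lies in no set $D_j(t)$. Every $v\in D_j(t)$ satisfies $d_j(t,v)\le2\tau_j$. At scale $j$, a site $t$ is called

- *near* if $r\in K_j(t)$;
- *blocked* if it is not near and $y(\{v\in N(K_j(t)):c_v>\tau_j\})\ge y_t/2$;
- *open* otherwise.

All sites are near at scale $H$.

**Sketches.** A *sketch* is a rooted tree whose vertices are labeled by nodes of $G$, with repetitions allowed. Its edges are called *links*, and each has a scale. A link of scale $j$ may join labels $u$ and $v$ only if $G$ has a $(u,v)$ path whose inner nodes have total $c^j$-cost at most $4\tau_j$.

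Such a link costs $\tau_j$, and a vertex labeled $v$ costs $c_v$. We write $\operatorname{cost}(J)$ for the total cost of a sketch $J$. Its *height* is the largest cost of a path starting at its root, counting vertices and links.

The sets $C_j$, together with the following data, form a *plan* if:

- **(P1)** The centers in $C_j$ are open at scale $j$ and have pairwise $d_j$-distance greater than $4\tau_j$.
- **(P2)** Each $t\in C_j$ has a sketch with root label $t$, links of scale at most $j$, and cost at most $8\tau_j$. It also has a *pledge*: a non-negative vector with sum $62\tau_j$, supported on sites $s$ that are labels of this sketch and satisfy $y_s\le y_t$.
- **(P3)** The sum of all pledges is at most $p$.

A site that is a center at several scales has separate data for each. Let $f\ge0$ be $p$ minus the sum of the pledges, and let $m_j=\tau_j\,y(C_j)$. Taking all $C_j$ empty gives a plan.

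**Lemma 2.** *Every plan satisfies $\sum_jm_j\le2c^Ty$ and $f^Ty\ge p^Ty-124\,c^Ty$.*

*Proof.* Let $t\in C_j$, and for $0\le s\le\tau_j$ put $X_s=\{v:d_j(t,v)\le s\}$. Since $t$ is not near and $c_r=0$, we have $r\notin X_s\cup N(X_s)$. Hence $y(N(X_s))\ge y_t$.

The nodes of $N(X_s)$ with $c_v>\tau_j$ lie in $N(K_j(t))$, so they contribute less than $y_t/2$. The other nodes of $N(X_s)$ lie in $D_j(t)$. A node $v$ can belong to $N(X_s)$ only if $d_j(t,v)-c^j_v\le s<d_j(t,v)$. Integrating over $s$ gives

$$\sum_{v\in D_j(t)}c^j_vy_v\ge\tau_jy_t/2.$$

By (P1), the sets $D_j(t)$ with $t\in C_j$ are disjoint. Their nodes have cost zero at all later scales. Summing over all centers proves the first claim. By (P2), the pledge of $t\in C_j$ has inner product at most $62\tau_jy_t$ with $y$, which gives the second. □

The next lemma shows that the pledges pay for the discounts.

**Lemma 3.** *Given a plan and a sketch $J$ with root label $r$, one can find in polynomial time a rooted set $T$ that contains the labels of $J$ and satisfies*

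$$p(T)-c(T)\ge f(T)-7\operatorname{cost}(J).$$

*Proof.* We maintain a collection of *adopted* sketches, initially just $J$. We also maintain a set of nodes called *ports* and a family of walks between ports, both initially empty. Ports will always be labels of adopted sketches. The invariant is that the walks and the unprocessed links connect all labels of adopted sketches. For $j=H,H-1,\dots,0$ we perform two steps, omitting the first for $j=H$.

(a) Cut each walk at every inner node that lies in some $D_j(t)$ with $t\in C_j$. Extend both resulting pieces to $t$ along a $c^j$-cheapest path. Make each such $t$ a port, and adopt its scale-$j$ sketch once. The pieces now form a multigraph on the ports. Keep only a spanning forest of this multigraph.

(b) Replace each link of scale $j$ in an adopted sketch by a path of inner $c^j$-cost at most $4\tau_j$. Make its two ends ports.

Both steps preserve the invariant. By (P2), every link of an adopted sketch is eventually processed.

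We track the total inner cost of the walks, measured with $c^{j+1}$ before step (a) and with $c^j$ after it. The two costs agree outside the sets $D_j(t)$, $t\in C_j$. Each piece gains at most $2\tau_j$ at either end, and no more pieces are kept than there are ports. So step (a) adds at most $4\tau_j$ per port.

A link of scale $i$ is therefore responsible for at most $4\tau_i+8\sum_{j<i}\tau_j\le7\tau_i$. An adopted center of scale $i$ is responsible for at most $4\sum_{j\le i}\tau_j\le6\tau_i$.

Let $T$ consist of all labels of adopted sketches and all nodes of the final walks. It is rooted. Summing over the adopted centers $t\in C_i$ of all scales,

$$c(T)\le7\operatorname{cost}(J)+\sum_{(t,i)}(7\cdot8+6)\tau_i.$$

Each term of the sum equals the total of the corresponding pledge, which is supported in $T$. The sum is thus at most $p(T)-f(T)$. □

### 3.2 The Covering Problems of a Plan

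Fix a plan. At each scale $j$, scan the blocked sites by non-increasing $y$-value. Keep a site if its $d_j$-distance from all sites kept so far exceeds $4\tau_j$. Call the kept sites the *gates* of scale $j$. Every blocked site $t$ then has a gate $g$ with $d_j(t,g)\le4\tau_j$ and $y_g\ge y_t$.

**Lemma 4.** *There is a hierarchy with a member $X(g,j)\supseteq K_j(g)$ for every gate $g$ of every scale $j$, such that all $v\in X(g,j)$ satisfy $c_v\le\tau_j$ and $d_j(g,v)\le2\tau_j$.*

*Proof.* Proceed by increasing $j$. Let $X(g,j)$ be the union of $K_j(g)$ and all inclusion-maximal sets from earlier scales that touch it. This set is connected, avoids $r$, and satisfies the cost bound.

Two nodes of an earlier set have $d_j$-distance at most $4\tau_{j-1}=\tau_j$, which gives the distance bound. Two new sets cannot touch, as their gates would then be within distance $4\tau_j$. Finally, distinct maximal earlier sets do not touch each other. Each of them is therefore either contained in $X(g,j)$ or does not touch it. □

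Let $U(g,j)=\{v\in N(X(g,j)):c_v>\tau_j\}$. These are rows of the form (2), and $y(U(g,j))\ge y_g/2$. Each node of $U(g,j)$ can be joined to $g$ by a link of scale $j$.

A *hub* is a node that lies in some row. For a hub $v$, choose a row $U(g_v,i_v)\ni v$ whose gate has the largest $y$-value, and put $\lambda_v=y_{g_v}$. Note that $\tau_{i_v}<c_v$.

For $U=U(g,j)$, let $U^+=\{v\in U:\lambda_v>2y_g\}$. Call $U$ *rising* if $y(U^+)\ge y_g/4$, and *flat* otherwise. Flat rows will be hit with certainty. Rising rows only need to be hit occasionally, since a hit leads to a site of larger $y$-value.

**Lemma 5.** *The $\gamma$-rounding yields a set $F_1$ of hubs that meets every flat row and satisfies $\sum_{v\in F_1}\lambda_vc_v\le32\gamma\,c^Ty$.*

*Proof.* Let $W_k$ be the set of hubs with $2^{-k-1}<\lambda_v\le2^{-k}$. In a flat row $U$ with gate $g$, the nodes of $U\setminus U^+$ have total $y$-value at least $y_g/4$ and satisfy $y_g\le\lambda_v\le2y_g$. They lie in at most two classes. Assign $U$ to a class with $y((U\setminus U^+)\cap W_k)\ge y_g/8$.

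Put $x_v=16y_v/\lambda_v$ on $W_k$ and $x_v=0$ elsewhere. This is a fractional cover of the rows assigned to $W_k$. Rounding gives $F^k\subseteq W_k$ with

$$\sum_{v\in F^k}\lambda_vc_v\le2^{-k}\gamma\,c^Tx\le32\gamma\sum_{v\in W_k}c_vy_v.$$

Take the union over $k$. □

Order the hubs by non-decreasing cost, and put $q_v=\min\{1,8y_v/\lambda_v\}$.

**Lemma 6.** *Select each hub $v$ independently with probability $q_v$. For a rising row $U$ with gate $g$, let $L_U$ be the $\lambda$-value of the first selected hub of $U^+$, or zero if there is none. Then $\mathbb E[L_U]\ge y_g$.*

*Proof.* If $U^+$ is hit with probability at least $1/2$, the claim follows from $\lambda_v>2y_g$. Otherwise every $v\in U^+$ has $q_v<1$ and is the first selected hub of $U^+$ with probability at least $q_v/2$. Then $\mathbb E[L_U]\ge4y(U^+)\ge y_g$. □

### 3.3 Moving the Prizes to the Root

A *parcel* consists of a sketch whose root label is a site, called its *leader*, a set $Q$ of sites among its labels, called its *cargo*, and a *balance* $b\ge0$. When parcels are merged, their cargos are united and their balances added. A parcel *pays* an amount by deducting it from its balance. If the balance is too small, the parcel pays what it has and is discarded.

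Initially, each site $t$ forms an *active* parcel with a one-vertex sketch, cargo $\{t\}$ and balance $f_t$. Put $\Delta=c^Ty/H$. The *sweep* performs the following round for $j=0,\dots,H$.

1. **Hubs.** If $j\ge1$, process the hubs $v$ with $\tau_{j-1}<c_v\le\tau_j$ in order. First decide whether $v$ joins a set $F_2$, by the rule given in the proof of Lemma 9. If $v\in F_2$, it collects all parcels waiting at rising rows $U$ with $v\in U^+$. If $v\in F_1$, it collects all parcels waiting at flat rows that contain it.

   If any parcels are collected, join their roots to a new vertex labeled $v$, using links of the scales of their rows. Join this vertex to a new root labeled $g_v$ by a link of scale $i_v$. The merged parcel pays $62c_v$ and becomes active.

2. **Toll.** Every active parcel pays $62\tau_j$.

3. **Movement.** All links in this step have scale $j$.
   - An active parcel with a near leader is linked to a new root labeled $r$. It is now *delivered*.
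   - An active parcel with a blocked leader is linked to a new root labeled with that leader's gate $g$. It now *waits* at $U(g,j)$.
   - Scan the active parcels with open leaders by non-increasing $y$-value of the leader. If the leader is within $d_j$-distance $4\tau_j$ of the leader of a parcel already kept, merge the parcel into that one by a link below its root. Otherwise keep it. The kept parcels remain active.

4. **Test.** If $j<H$, let $C'_j$ be the set of leaders of the kept parcels, and put $m'_j=\tau_j\,y(C'_j)$. If $m'_j\ge m_j+\Delta$, *interrupt* the sweep.

Cargos remain disjoint. The $y$-value of a leader never decreases when the leader changes, so it is at least the $y$-value of each site in the cargo.

**Lemma 7.** *A delivered parcel with sketch $J$ satisfies $b\le f(Q)-31\operatorname{cost}(J)$. After step 3 of round $j$, a kept parcel has height at most $4\tau_j$ and satisfies*

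$$f(Q)\ge31\,(\operatorname{cost}(J)+2\tau_j). \tag{5}$$

*Proof.* The balance equals $f(Q)$ minus all payments made by the parcel and its constituents. A toll is 31 times the cost of two links of scale $j$. It covers the link added in step 3 and, for a waiting parcel, the later link to a hub. The payment $62c_v$ is at least 31 times the cost of $v$ and its link to $g_v$. This proves the first claim. A kept parcel does not use its own toll of round $j$, so (5) follows from $b\ge0$.

We show by induction that active parcels have height at most $3\tau_j$ in step 2, and hence at most $4\tau_j$ after step 3. This is clear for $j=0$. A parcel kept in round $j-1$ has height at most $4\tau_{j-1}=\tau_j$. A parcel formed at a hub in round $j$ has height at most $4\tau_{j-1}+2\tau_{j-1}+\tau_j\le3\tau_j$. □

**Lemma 8.** *If the sweep is interrupted in round $j$, one can construct a plan with center sets $C_0,\dots,C_{j-1},C'_j,\emptyset,\dots,\emptyset$.*

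*Proof.* Keep all data of scales below $j$. The costs $c^0,\dots,c^j$ do not change. Hence (P1) holds, and all links of the kept parcels remain valid.

Take a kept parcel with sketch $J$. Regard each link as a subdividing vertex of the same cost, and apply Lemma 1 with $h=2\tau_j$. By (5), one of the subtrees contains cargo of $f$-value at least

$$\frac{31(\operatorname{cost}(J)+2\tau_j)}{1+\operatorname{cost}(J)/(2\tau_j)}=62\tau_j.$$

Add the path from its top to the root, and delete dangling links. By the height bound, the result is a sketch of cost at most $8\tau_j$. Pledge exactly $62\tau_j$ of the values $f$ on its cargo. This gives (P2). Since the cargos are disjoint and only unpledged prize is used, (P3) holds too. □

**Lemma 9.** *The decisions on $F_2$ can be made in polynomial time so that, if the sweep is not interrupted, the delivered parcels have total balance at least*

$$f^Ty-(3286+9920\gamma)\,c^Ty.$$

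*Proof.* The *weight* of a parcel is the $y$-value of its leader, and a delivered parcel keeps its last weight. There is one exception. A parcel waiting at a rising row $U$ has weight $\mathbb E[L_U]$, where the experiment of Lemma 6 is restricted to the hubs not yet decided.

Let $\Psi$ be the sum of all payments so far, each multiplied by the weight of the payer at the time. Define

$$\Phi=\sum_{\text{parcels}}\text{weight}\cdot\text{balance}+\Psi-310\Big(\sum_{v\in F_2}\lambda_vc_v+\sum_{v\text{ undecided}}q_v\lambda_vc_v\Big).$$

We ensure that $\Phi$ never decreases.

- Payments, discards and deliveries leave $\Phi$ unchanged.
- Merging in step 3, waiting at a flat row and being collected from a flat row do not lower any weight.
- When a parcel starts to wait at a rising row in round $j$, all hubs of that row cost more than $\tau_j$ and are undecided. By Lemma 6, its weight does not drop.
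- When $v$ is decided, it is the first undecided hub. Let $\Phi_1$ be the value after putting $v$ into $F_2$ and collecting from the rising rows. Let $\Phi_0$ be the value after rejecting $v$. The current value is $q_v\Phi_1+(1-q_v)\Phi_0$, and we choose the option with the larger value.

Initially $\Phi\ge f^Ty-2480\,c^Ty$, because $q_v\lambda_v\le8y_v$.

At the end no parcel is active, and none waits at a flat row. Parcels still waiting at rising rows have weight zero, and delivered parcels have weight at most one. Write $\Lambda_i=\sum_{v\in F_i}\lambda_vc_v$. The delivered balance is then at least

$$f^Ty-2480\,c^Ty+310\Lambda_2-\Psi. \tag{6}$$

A parcel that pays a toll is an initial parcel, was kept in the preceding round, or was just formed at a hub $v$. In the last case it has weight $\lambda_v$, and its two payments total at most $62c_v+62\cdot4c_v=310c_v$. Hence

$$\Psi\le62\tau_0\,y(S)+248\sum_{j<H}m'_j+310(\Lambda_1+\Lambda_2).$$

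Without an interruption, Lemma 2 gives $\sum_jm'_j\le2c^Ty+H\Delta=3c^Ty$. By (4) and Lemma 5, it follows that $\Psi\le(806+9920\gamma)c^Ty+310\Lambda_2$. Substituting in (6) proves the claim. □

### 3.4 Proof of Theorem 1

Start with the empty plan. Compute its rows and the set $F_1$, and run the sweep. If the sweep is interrupted, pass to the plan of Lemma 8 and repeat.

Each interruption increases the vector $(\lfloor m_0/\Delta\rfloor,\dots,\lfloor m_{H-1}/\Delta\rfloor)$ lexicographically. By Lemma 2, its entries are non-negative integers with sum at most $2H$. By (4), the number of sweeps is therefore at most

$$\binom{3H}{H}\le8^H\le(16n^2\rho)^{3/2}.$$

The last sweep is not interrupted. Identify the roots of its delivered sketches to form one sketch $J$, taking a single vertex labeled $r$ if there are none. Apply Lemma 3 to $J$. By Lemma 7, the resulting value $p(T)-c(T)$ is at least the total delivered balance. Lemmas 9 and 2 now give

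$$p(T)-c(T)\ge p^Ty-(3410+9920\gamma)\,c^Ty\ge p^Ty-\alpha\,c^Ty.\qquad\square$$

## 4. Algorithmic Results

### 4.1 Bounding the Covering Parameter

Let $W\subseteq V$, and consider a packing whose members avoid $W$. Its *traces* are the sets $N(X)\cap W$. We call $G$ *$(\varphi,a)$-shallow*, for $\varphi\ge2$ and $a\ge0$, if for all such $W$, all such packings and all $d\ge1$ there are at most $\varphi|W|d^a$ distinct non-empty traces of size at most $d$.

The next proof is the quasi-uniform sampling of Varadarajan [18] and Chan et al. [8]. We include it because our rows come from nested sets and have thresholds.

**Proposition 1.** *For fixed $a$, every $(\varphi,a)$-shallow graph has an $O(\log\varphi)$-rounding that runs in expected polynomial time.*

*Proof.* Let $\ell$ be the least power of two with $\ell\ge n$. Form a pool $Y$ with $\lfloor2\ell\min\{x_v,1\}\rfloor$ copies of each node $v$. Every row contains at least $\ell$ copies, and $c(Y)\le2\ell c^Tx$. Put

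$$\eta_\ell=\sqrt{(a+3)\ln(\varphi\ell)/(2\ell)}.$$

While $\eta_\ell\le1/2$, which implies $\ell\ge4$, do the following. Keep each copy independently with probability $1/2+\eta_\ell$. A row *fails* if it retains fewer than $\ell/2$ copies. For each failed row, buy its cheapest node in the old pool, breaking ties by a fixed order, and delete the row. Then halve $\ell$. At the end, buy the whole pool. Every row is met.

We bound the purchases of one iteration. Suppose the cheapest pool node of a row with data $(X,\tau)$ has cost in $(\sigma,4\sigma]$, where $\sigma$ is a power of 4. Then $\sigma\ge\tau$. Let $W_\sigma$ be the set of pool nodes of cost above $\sigma$. The set $X$ avoids $W_\sigma$, and the pool nodes of the row are exactly $N(X)\cap W_\sigma$.

Fix $\sigma$ and the number $d\ge\ell$ of copies in the row, and choose one set $X$ for each distinct such trace. Nested sets that avoid $W_\sigma$ have nested traces, and nested traces with the same number of copies are equal. So the chosen sets form a packing, and there are at most $\varphi|W_\sigma|d^a$ of them.

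Rows with the same trace fail together and buy the same node. By Hoeffding's inequality and $\ell^{d/\ell}\ge d$, the failure probability is at most $e^{-2\eta_\ell^2d}\le\varphi^{-1}d^{-a-3}$. The expected cost of the purchases is therefore at most

$$\sum_\sigma4\sigma|W_\sigma|\sum_{d\ge\ell}d^{-3}\le6\,c(Y)/\ell^2.$$

Since $\eta_{2\ell}^2\le\frac34\eta_\ell^2$ for $\ell\ge2$, the values $\eta_\ell$ used have sum below 4. Thus $\mathbb E[c(Y)]\le2e^8\ell\,c^Tx$ throughout. All purchases for failed rows cost $O(c^Tx)$ in expectation. The loop stops with $\ell<2(a+3)\ln(\varphi\ell)$, that is, with $\ell=O(\log\varphi)$. So the total expected cost is $O(\log\varphi)\,c^Tx$. Repeat until the cost is at most twice this bound. □

The traces of size two form a simple graph on $W$, which we call a *pair graph* of $G$. The following counting argument is standard for geometric hypergraphs (cf. [2, 11]).

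**Lemma 10.** *Let $\kappa$ be a positive integer. If every pair graph of $G$ has at most $\kappa$ times as many edges as nodes, then $G$ is $((8\kappa)^{2\kappa+1},2\kappa+1)$-shallow.*

*Proof.* Fix $W$, a packing and $d\ge2$, the case $d=1$ being trivial. Let $I$ be the graph on $W$ that joins two nodes if they lie in a common trace of size at most $d$.

For $W'\subseteq W$, sample each node of $W'$ with probability $1/d$. An edge of $I[W']$ becomes an edge of the pair graph on the sample with probability at least $d^{-2}(1-1/d)^{d-2}\ge1/(3d^2)$. Hence $I[W']$ has at most $3\kappa d|W'|$ edges. We can therefore order $W$ so that each node has at most $6\kappa d$ later neighbors in $I$. A trace of size at most $d$ consists of its first node and some of these neighbors.

If the traces shatter a set of size $s$, its pair graph is complete, so $s\le2\kappa+1$. By the Sauer–Shelah lemma, each node is the first node of at most $(6\kappa d+2)^{2\kappa+1}$ traces of size at most $d$. □

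A family of closed Jordan regions in the plane is a family of *pseudo-disks* if any two boundaries are disjoint or cross exactly twice. Their intersection graphs include all disk graphs, after a slight enlargement of the disks.

We use a theorem of Keszegh [11]. Let $\mathcal B$ and $\mathcal F$ be finite families, each of which is a family of pseudo-disks. Join two members of $\mathcal B$ if some member of $\mathcal F$ meets these two and no other member of $\mathcal B$. Then the resulting graph is planar.

**Proposition 2.** *If $G-r$ is a pseudo-disk graph, then $G$ has an $O(1)$-rounding that runs in expected polynomial time. No geometric representation is needed.*

*Proof.* Fix $W$ and a packing that avoids it. For each member $X$, the union of its regions is compact and connected, and these unions are pairwise disjoint. Choose pairwise disjoint, connected open neighborhoods of the unions that meet no additional region of $W$. Inside each neighborhood, thicken a tree into a polygon that meets every region of the trace $N(X)\cap W$.

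The polygons are disjoint, so they form a family of pseudo-disks. By Keszegh's theorem, the pair graph is planar. Apply Lemma 10 with $\kappa=3$ and then Proposition 1, whose algorithm uses only the rows. □

### 4.2 Budget and Quota Constraints

Now let $p\in\mathbb Z_+^V$ be prizes and $c\in\mathbb Z_+^V$ costs, with no terminals besides the root. The *budget problem* maximizes $p(T)$ over rooted sets with $c(T)\le B$. The *quota problem* minimizes $c(T)$ over rooted sets with $p(T)\ge M$. The latter contains the node-weighted $k$-MST problem.

**Theorem 2.** *Let $G$ be undirected, and let a $\gamma$-rounding be given as an oracle. In polynomial time one can find*

*(i) for the budget problem and any $0<\varepsilon\le1$, a rooted set of cost at most $(1+\varepsilon)B$ whose prize is $\Omega(\varepsilon/\gamma)$ times the optimum;*

*(ii) for the quota problem, a feasible rooted set whose cost is $O(\gamma)$ times the optimum.*

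*Proof.* We follow the usual Lagrangian approach [4, 7, 16]. A zero budget and a quota optimum of zero are trivial. For the quota problem we try powers of two, so we may assume that $B$ lies between the optimum and twice the optimum.

Delete all nodes that cannot be reached from $r$ by a path of cost at most $B$. The rounding also applies to the remaining induced subgraph. Maximize $p^Ty$ over $y\in\mathcal P_{LP}$ with $c^Ty\le B$, and put $A=2\alpha B$.

For any $\mu>0$, take the weights $w=p-\mu c$. Since $\alpha\ge1$, the right-hand side of (3) is at least $p^Ty-\alpha\mu B$. Now lower every weight in $(-\mu B/n,0)$ to $-\mu B/n$. This makes $\rho\le n$ and reduces that right-hand side by at most $\alpha\mu B$. Theorem 1 thus gives, in polynomial time, a rooted set $T_\mu$ with

$$p(T_\mu)-\mu\,c(T_\mu)\ge p^Ty-\mu A. \tag{7}$$

(i) We may assume $p^Ty>0$. Take $\mu=p^Ty/(2A)$ and write $C=c(T_\mu)$. Apply Lemma 1 to a spanning tree of $G[T_\mu]$ with $h=\varepsilon B/2$. One subtree has prize at least

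$$\frac{p^Ty/2+\mu C}{1+2C/(\varepsilon B)}\ge\frac{\varepsilon}{8\alpha}\,p^Ty.$$

Adding a cheapest path from $r$ to its top gives total cost at most $(1+\varepsilon)B$.

(ii) Here $p^Ty\ge M$. Start with $\mu=p(V)/A$ and halve $\mu$ until $p(T_\mu)\ge M$. By (7) and integrality, this happens at the latest when $\mu A<1$. If $C=c(T_\mu)\le2A$, return $T_\mu$. By (7), this is always the case if no halving took place.

Otherwise, let $T'=T_{2\mu}$ and $\delta=M-p(T')>0$. From (7) we get $c(T')\le A$ and $\delta\le2\mu A$. Moreover,

$$p(T_\mu\setminus T')\ge\delta+\mu(C-A)\ge\delta\Big(1+\frac{C}{4A}\Big).$$

Lemma 1 with $h=4A$ gives a subtree of $T_\mu$ with prize at least $\delta$ outside $T'$. Add this subtree to $T'$, together with a cheapest path from $r$ to its top. The result meets the quota and costs at most $9A+B$. □

Combining Corollary 1, Proposition 2 and Theorem 2 gives the following.

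**Corollary 2.** *Let $G-r$ be a disk graph or a pseudo-disk graph. Then every $y\in\mathcal P_{LP}$ has a point $z\in\mathcal P$ with $y\le z\le O(1)\,y$. In expected polynomial time, the quota problem can be approximated within $O(1)$, and the budget problem within $O(1/\varepsilon)$ at cost at most $(1+\varepsilon)B$.*

**Conclusion.** In an undirected graph, the node-separator relaxation approximates the rooted connected subgraph polytope coordinatewise, within a constant times the gap of its laminar covering problems. Bounds for weighted set cover therefore carry over to connected subgraph problems with prizes, budgets and quotas, including dense geometric instances. We have not optimized the constants, and the results do not cover the digraphs considered in [1]. The budget violation in Theorem 2(i) cannot be removed in general by an analysis against this LP [4].

## Bibliography

[1] E. Álvarez-Miranda, I. Ljubić, and P. Mutzel. The rooted maximum node-weight connected subgraph problem. In *CPAIOR*, LNCS 7874, 2013.

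[2] B. Aronov, A. Donakonda, E. Ezra, and R. Pinchasi. On pseudo-disk hypergraphs. *Computational Geometry*, 92, 2021.

[3] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 8, 1995.

[4] M. Bateni, M. Hajiaghayi, and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. arXiv:1304.7530, 2013.

[5] S. Borst, M. Eliáš, and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. arXiv:2410.18542, 2024.

[6] J. Byrka, M. Lewandowski, and C. Moldenhauer. Approximation algorithms for node-weighted prize-collecting Steiner tree problems on planar graphs. In *SWAT*, 2016.

[7] J. Byrka, M. Lewandowski, and J. Spoerhase. Approximating node-weighted k-MST on planar graphs. arXiv:1801.00313, 2018.

[8] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

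[9] B. Dilkina and C. Gomes. Solving connected subgraph problems in wildlife conservation. In *CPAIOR*, LNCS 6140, 2010.

[10] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

[11] B. Keszegh. Coloring intersection hypergraphs of pseudo-disks. *Discrete & Computational Geometry*, 64, 2020.

[12] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19, 1995.

[13] J. Könemann, S. Sadeghian, and L. Sanità. An LMP O(log n)-approximation algorithm for node weighted prize collecting Steiner tree. In *FOCS*, 2013. arXiv:1302.2127.

[14] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. In *APPROX*, 2009.

[15] J. Koutsoutis, J. Lerner, R. Levin, and J. Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.

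[16] A. Moss and Y. Rabani. Approximation algorithms for constrained node weighted Steiner tree problems. *SIAM J. Comput.*, 37, 2007.

[17] J. Naor, D. Panigrahi, and M. Singh. Online node-weighted Steiner tree and related problems. In *FOCS*, 2011.

[18] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.

[19] F. Zou, X. Li, S. Gao, and W. Wu. Node-weighted Steiner tree approximation in unit disk graphs. *J. Combinatorial Optimization*, 18, 2009.
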